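# Convexity Improves the DC Polyak-Łojasiewicz Rate: The Exact Constant and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Faust, Fawzi and Saunderson introduced two Polyak-Łojasiewicz inequalities, with constants $\eta_1$ and $\eta_2$, for a difference $F=f_1-f_2$ of differentiable convex functions. They showed that the DC algorithm then converges at the rate $(1-\eta_1)/(1+\eta_2)$. We determine how far this can be improved when $F$ is convex, or more generally when $F-\mu f_2$ is convex for some $\mu>-1$, assuming a bounded initial sublevel set. Under the first inequality alone, convexity gains nothing. Under the second alone, the rate for convex $F$ improves to $1+\eta_2-\eta_2e^{1/(1+\eta_2)}$, which for small $\eta_2$ divides the iteration count by $e-1$. We find the exact worst-case relative error after $N$ steps for all $\eta_1,\eta_2,\mu$ and $N$. We construct examples showing that, in high dimension, no deterministic method with $N$ oracle calls to $f_1$ has a better guarantee, even with access to conjugates and proximal maps. The same examples give the exact constant in the rate under relative strong convexity.

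## 1 INTRODUCTION

We study the problem

$$\min_{x\in\mathbb R^n}\ F(x)=f_1(x)-f_2(x),\tag{1}$$

with $f_1,f_2$ convex and differentiable. The DC algorithm (DCA) generates the iterates

$$x^{k+1}\in\operatorname*{argmin}_x\ f_1(x)-\langle\nabla f_2(x^k),x\rangle.\tag{2}$$

Write $F_*=\inf F$. Faust et al. (2023) defined two *DC PL inequalities*, which adapt the Polyak-Łojasiewicz (PL) condition to the decomposition (1). They proved that these imply

$$F(x^N)-F_*\le\Big(\frac{1-\eta_1}{1+\eta_2}\Big)^N\big(F(x^0)-F_*\big).\tag{3}$$

The first inequality, with constant $\eta_1$, had appeared in work on mirror descent (Bauschke et al., 2019). The second, with constant $\eta_2$, was new.

In a separate part of their paper, Faust et al. analyze the DCA when $F$ is convex, or strongly convex relative to $f_2$. Their quantum applications all have convex objectives. This raises two questions. Does convexity improve (3)? And does it allow acceleration, as it does for smooth functions under the Euclidean PL inequality (Necoara et al., 2019)?

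### 1.1 Contributions

We answer both questions under the assumptions of Section 2.2. The main assumption is that $F-\mu f_2$ is convex for some $\mu>-1$. This covers objectives that are weakly convex relative to $f_2$ ($\mu<0$), convex ($\mu=0$), or relatively strongly convex ($\mu>0$). Put

$$\alpha=1-\eta_1,\qquad\beta=\frac1{1+\eta_2},\qquad\theta=1+\mu,\qquad
\rho=\rho_\mu(\beta)=\frac{1-(1-\beta)\,\theta^{\beta\theta/\mu}}{1-(1-\beta)\,\theta},\tag{4}$$

where $\rho$ is defined by continuity if $\mu=0$ or the denominator vanishes. We show that the worst-case value of $(F(x^N)-F_*)/(F(x^0)-F_*)$, over all dimensions, is exactly

$$\alpha\beta\,\min\{\alpha\beta,\ \rho\}^{N-1}.\tag{5}$$

Section 3 proves the upper bound. For convex $F$, the factor gained at each step after the first is as follows.

| Inequality assumed | Factor in (3) | Exact factor |
|---|---|---|
| first only | $1-\eta_1$ | $1-\eta_1$ |
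| second only | $1/(1+\eta_2)$ | $1+\eta_2-\eta_2e^{1/(1+\eta_2)}$ |
| second only, $\eta_2\to0$ | $1-\eta_2+O(\eta_2^2)$ | $1-(e-1)\eta_2+O(\eta_2^2)$ |
| second only, $\eta_2=1$ | $1/2$ | $2-\sqrt e\approx0.351$ |

So convexity distinguishes the two inequalities, although (3) treats them alike to first order.

Section 4 constructs examples that approach (5). They apply to every deterministic method that makes $N$ oracle calls to $f_1$ and any prescribed number of calls to $f_2$, provided the dimension is large enough. In this model, convexity can make the DCA itself faster, and it permits no further acceleration.

Section 5 uses the same examples to find the best possible bound in terms of the initial Bregman divergence when $\mu\ge0$. This shows how far Corollaries 1 and 2 of Faust et al. (2023) can be improved.

## 2 PRELIMINARIES

This section fixes notation and assumptions, restates the DC PL inequalities, and defines the methods covered by the lower bounds.

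### 2.1 Convex Analysis

Norms are Euclidean and $t_+=\max\{t,0\}$. We write $f^*$ for the convex conjugate of $f$ and $D_f(z|x)=f(z)-f(x)-\langle\nabla f(x),z-x\rangle$ for its Bregman divergence. The dual objective of (1) is $F^\circ=f_2^*-f_1^*$ (Toland, 1979). The equality case of the Fenchel-Young inequality gives

$$F^\circ(y)=\inf_z\ \{f_1(z)-f_2(x)-\langle y,z-x\rangle\}\qquad\text{if }y\in\partial f_2(x),\tag{6}$$

$$F^\circ(y)=\sup_z\ \{f_1(x)+\langle y,z-x\rangle-f_2(z)\}\qquad\text{if }y\in\partial f_1(x).\tag{7}$$

We also use these identities for a nonsmooth pair in Section 4.1.

### 2.2 Running Assumptions

We assume that:

1. $f_1,f_2:\mathbb R^n\to\mathbb R$ are convex and differentiable;
2. $\mathcal X=\{x\mid F(x)\le F(x^0)\}$ is bounded;
3. $F-\mu f_2=f_1-\theta f_2$ is convex, where $\theta=1+\mu>0$.

For $x\in\mathcal X$, the DCA minimizes the convex model $M_x=F+D_{f_2}(\cdot|x)$. Its sublevel set at height $F(x)$ is nonempty and contained in $\mathcal X$. Hence $M_x$ is coercive, and the iterates exist and stay in $\mathcal X$. The third assumption is equivalent to $D_{f_1}\ge\theta D_{f_2}$.

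### 2.3 DC PL Inequalities

Let $0\le\eta_1<1$ and $\eta_2\ge0$, so that $\alpha,\beta\in(0,1]$. For a point $x$, put $y_i=\nabla f_i(x)$. The DC PL inequalities at $x$ (Faust et al., 2023, Definition 1) are

$$\eta_i\,(F(x)-F_*)\le f_i^*(y_j)-f_i^*(y_i)-\langle x,y_j-y_i\rangle,\qquad\{i,j\}=\{1,2\}.$$

The right side equals $F(x)-F^\circ(y_2)$ for $i=1$, and $F^\circ(y_1)-F(x)$ for $i=2$. The two inequalities therefore read

$$F^\circ(\nabla f_2(x))-F_*\le\alpha\,\big(F(x)-F_*\big),\tag{PL1}$$

$$F(x)-F_*\le\beta\,\big(F^\circ(\nabla f_1(x))-F_*\big).\tag{PL2}$$

Each holds automatically when its constant $\alpha$ or $\beta$ equals $1$.

### 2.4 Oracle Model

A *call to $f_i$* specifies $z\in\mathbb R^n$ and $a,b\ge0$, not both zero. It returns a solution $x$ of

$$ax+b\nabla f_i(x)=z,\tag{8}$$

if one exists, together with $f_i(x)$ and $\nabla f_i(x)$. This includes evaluating $\nabla f_i$, evaluating $\nabla f_i^*$, and computing a proximal map with any step size. In our examples $f_i$ is strongly convex, so the solution exists and is unique.

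An *$(N,N')$-method* is a deterministic algorithm that makes at most $N$ calls to $f_1$ and at most $N'$ calls in total, and then outputs a point $\hat x$. It may know $\eta_1,\eta_2$ and $\mu$, and its queries need not lie in the span of earlier answers. Running the DCA for $N$ steps is an $(N,2N)$-method.

## 3 DCA GUARANTEES UNDER CONVEXITY AND DC PL INEQUALITIES

We first review the closest earlier results and then prove the upper bound (5).

### 3.1 Existing Guarantees

The bound (3) is Lemma 1 of Faust et al. (2023). It extends a Euclidean result of Abbaszadehpeivasti et al. (2021). Related inequalities and rates have since been given for generalized convexity (Oikonomidis et al., 2025) and in Wasserstein space (Bonet et al., 2026). We know of no earlier improvement of (3) under the assumptions of Section 2.2.

The proof of (3) uses the PL inequalities only at the iterates. In the Euclidean setting, more is known. Chen et al. (2022) obtain a squared contraction factor for the proximal point method by differentiating the Moreau envelope in the step size and applying the PL inequality along the resulting path. A recent preprint (arXiv:2612.26582) gives exact PL rates for gradient descent and proximal gradient descent for certain step sizes.

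We borrow the idea of varying the step size from Chen et al. The Euclidean arguments use the form of the quadratic kernel, and we replace this by convexity of $f_2^*$ and of $F-\mu f_2$.

### 3.2 Main Upper Bound

Let $R$ solve the linear equation

$$(1+\mu s)R'(s)=\beta\,[\,1-s+\theta R(s)\,],\qquad R(0)=0,\qquad0\le s\le1.\tag{9}$$

With $\kappa=1-(1-\beta)\theta$, substitution shows that

$$R(s)=\kappa^{-1}\Big[\beta s+(1-\beta)\big(1-(1+\mu s)^{\beta\theta/\mu}\big)\Big]$$

when $\mu\kappa\neq0$. The solution depends continuously on $(\beta,\mu)$, so $R(1)=\rho_\mu(\beta)$ in all cases.

**Lemma 1.** *Let $0<\beta<1$ and $p=R'/\beta$. Then $p$ is positive and strictly decreasing, and*

$$(1+\mu s)p(s)=1-s+\beta\theta\int_0^sp.\tag{10}$$

*Moreover $p(0)=1$ and $p(1)=\beta\int_0^1p=\rho<\beta$.*

*Proof.* Equation (10) restates (9) and gives the endpoint values. At a first zero of $p$ its right side would be positive, so $p>0$. Differentiating gives $(1+\mu s)p'=\kappa p-1$. Since $\kappa<1$, we have $p'<0$ wherever $0<p\le1$, and hence on all of $[0,1]$. In particular $\int_0^1p<1$. □

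Since $F^\circ(\nabla f_2(x))\le F(x)$, the next inequality is immediate from (PL2) if $\rho$ is replaced by $\beta$. The gain comes from applying (PL2) at points that the DCA does not visit.

**Proposition 1.** *Suppose that the running assumptions hold and that (PL2) holds on $\mathcal X$. Then for every $x\in\mathcal X$,*

$$F^\circ(\nabla f_2(x))-F_*\le\rho\,\big(F^\circ(\nabla f_1(x))-F_*\big).$$

*Proof.* Normalize $F_*=0$. Put $y_i=\nabla f_i(x)$ and $A=F^\circ(y_1)$, which we may assume finite. Write $M=M_x$ and $D=D_{f_1}(\cdot|x)$. Then

$$f_1(z)+f_2^*(y_2)-\langle y_2,z\rangle=M(z),\qquad f_1(z)+f_2^*(y_1)-\langle y_1,z\rangle=A+D(z).\tag{11}$$

Define

$$Q(s)=\min_z\Big\{sM(z)+\frac{1-s}{\theta}D(z)\Big\},\qquad0\le s\le1.$$

We have $Q(0)=0$, and $Q(1)=F^\circ(y_2)$ by (6). The function $Q$ is finite, concave and upper semicontinuous on $[0,1]$, hence absolutely continuous.

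For $s>0$ a minimizer $z_s$ exists because $M$ is coercive. It lies in $\mathcal X$, since

$$sF(z_s)\le sM(z_s)\le Q(s)\le sF(x).$$

Wherever $Q$ is differentiable, the inequality $D_{f_1}\ge\theta D_{f_2}$ gives

$$Q'(s)=M(z_s)-D(z_s)/\theta\le F(z_s).\tag{12}$$

The optimality condition for $z_s$ is

$$\nabla f_1(z_s)=\frac{\theta s}{1+\mu s}\,y_2+\frac{1-s}{1+\mu s}\,y_1,$$

and the right side is a convex combination. Convexity of $f_2^*$ and (11) now yield

$$F^\circ(\nabla f_1(z_s))\le\frac{\theta sM(z_s)+(1-s)(A+D(z_s))}{1+\mu s}=\frac{(1-s)A+\theta Q(s)}{1+\mu s}.\tag{13}$$

Combining (12), (PL2) at $z_s$, and (13), we obtain

$$(1+\mu s)Q'(s)\le\beta\,[(1-s)A+\theta Q(s)]$$

almost everywhere. By (9) and Grönwall's inequality, $Q\le AR$. Take $s=1$. □

**Theorem 1.** *Suppose that the running assumptions hold and that (PL1) and (PL2) hold on $\mathcal X$. For every $N\ge1$, the DCA satisfies*

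$$F(x^N)-F_*\le\alpha\beta\min\{\alpha\beta,\rho\}^{N-1}\big(F(x^0)-F_*\big).$$

*Proof.* Normalize $F_*=0$, and let $E_k=F^\circ(\nabla f_2(x^k))=F^\circ(\nabla f_1(x^{k+1}))$. The PL inequalities give $E_k\le\alpha F(x^k)$ and $F(x^{k+1})\le\beta E_k$. Together with Proposition 1, they give $E_k\le\min\{\alpha\beta,\rho\}E_{k-1}$ for $k\ge1$. Chaining these bounds proves the claim. □

**Remark 1.** For $N\ge2$, Theorem 1 improves (3) exactly when $\eta_1<1-\rho/\beta$. By Lemma 1, this threshold is positive whenever $\eta_2>0$. For fixed $\mu$, expanding (4) gives

$$\rho=1-\gamma(\mu)\,\eta_2+O(\eta_2^2),\qquad\gamma(\mu)=(1+\mu)\big((1+\mu)^{1/\mu}-1\big).$$

The gain $\gamma(\mu)$ tends to $1$ as $\mu\downarrow-1$, equals $e-1$ at $\mu=0$, and grows like $\log\mu$ as $\mu\to\infty$.

## 4 A MATCHING LOWER BOUND

**Theorem 2.** *Let $\mu>-1$, $\alpha,\beta\in(0,1]$, $N'\ge N\ge1$, $\delta>0$ and $n\ge N+N'+2$. For every $(N,N')$-method on $\mathbb R^n$ there are strongly convex functions $f_1,f_2$ such that the running assumptions hold with $x^0=0$, (PL1) and (PL2) hold on all of $\mathbb R^n$, $F(0)>F_*$, and*

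$$F(\hat x)-F_*\ge(1-\delta)\,\alpha\beta\min\{\alpha\beta,\rho\}^{N-1}\big(F(0)-F_*\big).$$

We build a nonsmooth pair and then smooth it so that each call to $f_1$ reveals at most one coordinate. This plan follows Dragomir et al. (2022), who used it to rule out acceleration under relative smoothness. The final rotation argument is standard (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2016; Carmon et al., 2020).

The new ingredient is a pair that encodes a prescribed decay profile and satisfies both PL inequalities at every point, with no loss in the limiting constants.

### 4.1 A Nonsmooth Pair with a Prescribed Profile

A *profile* is a continuous, strictly decreasing function $q:[0,N+1]\to(0,1]$ with $q(0)=1$. One should think of $q(k)$ as the error after $k$ steps. For $0\le k\le N$ and $v\in\mathbb R$, put

$$A_k=\int_k^{k+1}q(r)\,dr,\qquad h_k(v)=\int_k^{k+1}(q(r)-v)_+\,dr.$$

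Each $h_k$ is convex and $C^1$, with $-1\le h_k'\le0$. It vanishes exactly when $v\ge q(k)$, and it equals $A_k-v$ when $v\le q(k+1)$.

We work in $\mathbb R^{N+1}$, with coordinates numbered $0,\dots,N$. For $0\le k\le N+1$, let $\mathbf 1_k$ have ones in coordinates $0,\dots,k-1$ and zeros elsewhere, and let $T_k(x)=\sum_{i\ge k}x_i$.

**A curve.** Define $\xi(v)\in\mathbb R^{N+1}$ by the backward recursion

$$v_N=v,\qquad\xi_k(v)=h_k(v_k),\qquad v_{k-1}=v_k-\mu h_k(v_k).$$

With $\tau_k(v)=T_k(\xi(v))$, we have $v_k=v-\mu\tau_{k+1}(v)$ and

$$\tau_k(v)=\tau_{k+1}(v)+h_k\big(v-\mu\tau_{k+1}(v)\big),\qquad\tau_{N+1}=0.\tag{14}$$

Since $\mu>-1$, the map $u\mapsto u-\mu h_k(u)$ is increasing, and it fixes $q(k)$. Hence every $\xi_k$ is nonincreasing, and

$$v_m\le q(m)\quad\Longrightarrow\quad v_k\le q(k+1)\ \text{ for all }k<m.\tag{15}$$

Set $x^*=\xi(0)$ and $B=\prod_k[0,x_k^*]$. Then $\xi(v)\in B$ for $v\ge0$. At $v=0$ we have $v_k\le q(k+1)$ for all $k$. So every $x_k^*$ is positive, and $\tau_k(0)=A_k+\theta\tau_{k+1}(0)$. In particular,

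$$T_0(x^*)=\sum_{k=0}^N\theta^kA_k.\tag{16}$$

**The pair.** For $x\in B$ define

$$F_0(x)=\min\big\{v\ \big|\ x_k\ge h_k(v-\mu T_{k+1}(x))\text{ for }0\le k\le N\big\},\tag{17}$$

and put $F_0=+\infty$ outside $B$. The constraints are jointly convex in $(x,v)$ and hold for large $v$. The last constraint forces $v\ge0$, because $x_N\le A_N$. Thus $F_0$ is closed, convex and nonnegative, with domain $B$. Also,

$$F_0(0)=1,\qquad F_0(\xi(v))\le v\ \ (v\ge0),\qquad T_k(x)\ge\tau_k(F_0(x))\ \ (x\in B).\tag{18}$$

The last inequality follows from (14) by backward induction, since $u\mapsto u+h_k(v-\mu u)$ is increasing. It shows that $F_0$ vanishes only at $x^*$. Directly from (17), for $x\in B$ and $k\le N$,

$$T_k(x)=0\quad\Longrightarrow\quad F_0(x)\ge q(k).\tag{19}$$

Finally, let

$$K=\operatorname{conv}\{\mathbf 1_0,\dots,\mathbf 1_{N+1}\},\qquad g_2(x)=\max_{y\in K}\langle x,y\rangle,\qquad g_1=F_0+g_2.$$

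On $B$ we have $g_2=T_0$. Hence $G:=g_1-\theta g_2=F_0-\mu T_0$ is convex.

The dual objective $F_0^\circ=g_2^*-g_1^*$ is $+\infty$ outside $K$. If $y=\sum_k\nu_k\mathbf 1_k$ is a convex combination, then (18) gives

$$F_0^\circ(y)=\min_{x\in B}\Big\{F_0(x)+\sum_k\nu_kT_k(x)\Big\}=\min_{v\ge0}J(v),\qquad J(v):=v+\sum_k\nu_k\tau_k(v).\tag{20}$$

This reduces both PL inequalities to conditions on the profile.

**Definition 1.** *A profile is $(\alpha',\beta')$-admissible if $A_k\le\alpha'q(k)$ for $0\le k\le N$, if $q(1)\le\beta'A_0$, and if*

$$(1+\mu s)\,q(m+s)\le\beta'\Big[(1-s)A_{m-1}+\theta\int_m^{m+s}q\Big]\tag{21}$$

*for all integers $1\le m\le N$ and all $s\in[0,1]$.*

Condition (21) has the same form as the differential inequality in the proof of Proposition 1. This is why the two bounds match.

**Proposition 2.** *Let $\alpha',\beta'>0$, let $q$ be $(\alpha',\beta')$-admissible, and let $x\in B$. Then:*

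*(i) $F_0^\circ(y)\le\alpha'F_0(x)$ for every $y\in\partial g_2(x)$;*

*(ii) $F_0(x)\le\beta'F_0^\circ(y)$ for every $y\in\partial g_1(x)$.*

*Proof.* (i) The weights $\nu$ of $y$ are supported on the indices $j$ with $T_j(x)=0$. Let $k$ be the least such index. If $k=N+1$, then $F_0^\circ(y)=0$. Otherwise, (20) and (19) give

$$F_0^\circ(y)\le q(k+1)+\tau_k(q(k+1))=A_k\le\alpha'q(k)\le\alpha'F_0(x).$$

(ii) We may assume that $y\in K$ and $v:=F_0(x)>0$. The point $x$ attains the first minimum in (20). By (18), $v$ attains the second, so $J'(v)=0$. Put $w_k=-\tau_k'(v)$ and $b_k=\tau_k(v)+vw_k$. Then

$$\sum_k\nu_kw_k=1,\qquad\sum_k\nu_kb_k=F_0^\circ(y).\tag{22}$$

In particular $v<1$, since otherwise every $w_k$ vanishes. Write $\max\{r\mid q(r)\ge v\}=m+s$ with $m$ an integer and $s\in(0,1]$, and let $I=\int_m^{m+s}q$. From (14) and (15),

$$(w_k,b_k)=\begin{cases}(0,0)&k>m,\\ (s,I)&k=m,\\ (1+\theta w_{k+1},\ A_k+\theta b_{k+1})&k<m.\end{cases}$$

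If $m=0$, then (22) forces $\nu_0=s=1$. Hence $v\le q(1)\le\beta'A_0=\beta'F_0^\circ(y)$.

If $m\ge1$, consider the affine function

$$\ell(w)=I+\frac{A_{m-1}+\mu I}{1+\mu s}\,(w-s).$$

We claim that $b_k\ge\ell(w_k)$ for all $k$. For $k>m$, this is equivalent to $I\le sA_{m-1}$, which holds because $q$ decreases. For $k=m$ it is an equality. For $k<m$ it follows by backward induction from $A_k\ge A_{m-1}$ and the identity

$$\ell(1+\theta w)=A_{m-1}+\theta\,\ell(w).$$

Averaging with the weights $\nu_k$, and using (22) and (21), we get

$$F_0^\circ(y)\ge\ell(1)=\frac{(1-s)A_{m-1}+\theta I}{1+\mu s}\ge\frac{q(m+s)}{\beta'}\ge\frac v{\beta'}.\qquad\square$$

**Lemma 2.** *For $\alpha',\beta'\in(0,1)$, there are $(\alpha',\beta')$-admissible profiles with $q(N)$ arbitrarily close to $\alpha'\beta'\min\{\alpha'\beta',\rho_\mu(\beta')\}^{N-1}$.*

*Proof.* See Appendix A.1. □

### 4.2 Smoothing

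Let $C=|\mu|T_0(x^*)$, so that $G\ge-C$. Substituting $t=v-\mu T_0(x)$ in (17) gives

$$G(x)=\min\big\{t\ \big|\ x\in B,\ \ t\ge-C,\ \ x_k\ge h_k(t+\mu\langle\mathbf 1_{k+1},x\rangle)\text{ for all }k\big\}.$$

For $0<\varepsilon<\min\{1,1/\theta\}$ we penalize these constraints:

$$\Psi_\varepsilon(x,t)=t+\frac1{2\varepsilon}\sum_{k=0}^N\Big(h_k(t+\mu\langle\mathbf 1_{k+1},x\rangle)-x_k\Big)_+^2+\frac1{2\varepsilon}\Big(\frac{\operatorname{dist}(x,B)^2}{\varepsilon}-C-t\Big)_+^2.$$

This function is jointly convex, $C^1$, and coercive in $t$. Hence $G_\varepsilon(x)=\min_t\Psi_\varepsilon(x,t)$ is convex and differentiable, with $\nabla G_\varepsilon(x)=\nabla_x\Psi_\varepsilon(x,t)$ at any minimizing $t$. Define

$$g_2^\varepsilon(x)=\max_{y\in K}\Big\{\langle x,y\rangle-\frac\varepsilon2\|y\|^2\Big\},\qquad g_1^\varepsilon=G_\varepsilon+\theta g_2^\varepsilon,$$

$$f_1^\varepsilon=g_1^\varepsilon+\frac\varepsilon2\|\cdot\|^2,\qquad f_2^\varepsilon=g_2^\varepsilon+\frac{\varepsilon^2}2\|\cdot\|^2,\qquad F_\varepsilon=f_1^\varepsilon-f_2^\varepsilon.$$

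Here $\nabla g_2^\varepsilon(x)$ is the projection of $x/\varepsilon$ onto $K$. Both $f_i^\varepsilon$ are differentiable and strongly convex, and $f_1^\varepsilon-\theta f_2^\varepsilon$ is convex. Since $g_2^\varepsilon$ is Lipschitz and $\varepsilon>\varepsilon^2$, the function $F_\varepsilon$ is coercive. So the running assumptions hold.

Let $V_m=\{x\mid x_i=0\text{ for }i\ge m\}$, and let $\bar x_\varepsilon$ be any minimizer of $F_\varepsilon$.

**Proposition 3.** *Fix a profile $q$.*

*(i) As $\varepsilon\downarrow0$, we have $\bar x_\varepsilon\to x^*$, $F_\varepsilon(\bar x_\varepsilon)\to0$, $F_\varepsilon(0)\to1$, and $\liminf\,\inf_{V_N}F_\varepsilon\ge q(N)$.*

*(ii) Suppose that $q$ is $(\alpha',\beta')$-admissible, with $0<\alpha'<\alpha$ and $0<\beta'<\beta$. For all small $\varepsilon$, the pair $(f_1^\varepsilon,f_2^\varepsilon)$ satisfies (PL1) and (PL2) on $\mathbb R^{N+1}$.*

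*Proof.* See Appendix A.2. □

**Proposition 4.** *Fix a profile. The following holds for all small $\varepsilon$ and all $a,b$ in (8). If $z\in V_m$ with $m\le N$, a call to $f_2^\varepsilon$ at $z$ returns a point and a gradient in $V_m$. If $m\le N-1$, a call to $f_1^\varepsilon$ at $z$ returns a point and a gradient in $V_{m+1}$.*

*Proof.* See Appendix A.3. □

### 4.3 Proof of Theorem 2

Fix a profile and a small $\varepsilon$, and put $c_1=\varepsilon$ and $c_2=\varepsilon^2$. For a matrix $U$ with orthonormal columns $u_0,\dots,u_N\in\mathbb R^n$, define

$$f_i(x)=f_i^\varepsilon(U^\top x)+\frac{c_i}2\|x-UU^\top x\|^2.\tag{23}$$

These functions are strongly convex and satisfy the running assumptions, with $F(0)=F_\varepsilon(0)$ and $F_*=\min F_\varepsilon$.

We choose $U$ while running the method. At the $(m+1)$st call to $f_1$, choose $u_m$ orthogonal to the earlier columns and to all queries so far, including the current one. When the method stops, choose the remaining columns orthogonal to all queries and to $\hat x$. The bound on $n$ leaves room for these choices.

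To check consistency, consider a query $z$ made after $m$ calls to $f_1$. The columns $u_m,\dots,u_N$ will be orthogonal to $z$. Hence $U^\top z\in V_m$, and both $U^\top z$ and $z^\perp=z-UU^\top z$ are already determined. The solution of (8) is

$$U\tilde x+\frac{z^\perp}{a+bc_i},$$

where $\tilde x$ answers the query $U^\top z$ for $f_i^\varepsilon$. By Proposition 4, this point, its function value and its gradient depend only on the columns chosen by the time of the answer. So all answers agree with the final $U$.

The column $u_N$ is chosen after the method stops, so $U^\top\hat x\in V_N$. Therefore

$$F(\hat x)\ge\inf_{V_N}F_\varepsilon.\tag{24}$$

Now take $0<\alpha'<\alpha$, $0<\beta'<\beta$, and an $(\alpha',\beta')$-admissible profile. The quadratic pair in (23) satisfies (PL1) and (PL2) with both constants equal to $\varepsilon$. The quantities $F$, $F^\circ$ and $F_*$ add over orthogonal direct sums. By Proposition 3(ii), the pair (23) thus satisfies (PL1) and (PL2) on $\mathbb R^n$ for small $\varepsilon$.

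By (24) and Proposition 3(i), the relative error is at least $q(N)-o(1)$ as $\varepsilon\downarrow0$. By Lemma 2 and the continuity of $\rho_\mu$, we can choose $\alpha',\beta'$ and $q$ so that $q(N)$ is arbitrarily close to (5). □

## 5 APPLICATION TO RATES IN THE BREGMAN DIVERGENCE

Let $\mu\ge0$, let $\bar x$ minimize $F$, and assume no PL inequality. Faust et al. (2023, Corollaries 1 and 2) bound $F(x^N)-F_*$ by $D_{f_2}(\bar x|x^0)$ times $1/N$ and $(1+\mu)^{-(N-1)}$, respectively.

For $\mu=0$, the first bound is known to be tight for the Bregman proximal point method itself; see Yoon et al. (2026). Oracle lower bounds of order $1/N$ under relative smoothness are due to Dragomir et al. (2022) and, for the entropy kernel, to Aguirre and Ostrovskii (2026). A nearly constant profile gives the exact constant in our oracle model for every $\mu\ge0$.

**Theorem 3.** *Let $\mu\ge0$ and $\Sigma_N=\sum_{k=0}^{N-1}(1+\mu)^k$. Under the running assumptions, the DCA satisfies*

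$$F(x^N)-F_*\le D_{f_2}(\bar x|x^0)/\Sigma_N.$$

*Conversely, let $\delta>0$ and $n\ge N+N'+2$. For every $(N,N')$-method on $\mathbb R^n$, some instance satisfying the running assumptions has $D_{f_2}(\bar x|x^0)>0$ and*

$$F(\hat x)-F_*\ge(1-\delta)\,D_{f_2}(\bar x|x^0)/\Sigma_N.$$

*Proof.* The upper bound is the usual weighted telescoping argument, as in Lu et al. (2018). Put $D_k=D_{f_2}(\bar x|x^k)$. The model $M_{x^k}$ differs from $f_1$ by an affine function and is minimized at $x^{k+1}$. Hence

$$F_*+D_k=M_{x^k}(x^{k+1})+D_{f_1}(\bar x|x^{k+1})\ge F(x^{k+1})+\theta D_{k+1}.$$

Multiply by $\theta^k$, sum over $k<N$, and use $F(x^{k+1})\ge F(x^N)$.

For the lower bound, take a profile with $q(N)\ge1-\zeta$ and $A_N\le\zeta$, where $\zeta>0$ is small. Use the instance (23) with $x^0=0$. The proof of (24) did not require admissibility. Since $f_2^\varepsilon$ and its gradient vanish at $0$, Proposition 3(i) and (16) give

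$$D_{f_2}(\bar x|0)=f_2^\varepsilon(\bar x_\varepsilon)\to T_0(x^*)\le\Sigma_N+\theta^N\zeta.$$

Meanwhile $F(\hat x)-F_*\ge1-\zeta-o(1)$. Choose $\zeta$ and then $\varepsilon$ small enough. □

**Remark 2.** The rate $1/(1+\mu)$ can be smaller than $\min\{\alpha\beta,\rho\}$. This does not conflict with Theorem 2. By (16), the initial Bregman divergence of our examples is then exponentially large in $N$ compared with the initial objective gap.

## 6 CONCLUSION AND FURTHER COMMENTS

We found the exact worst-case error of the DCA under the two DC PL inequalities and the assumptions of Section 2.2. Convexity strengthens the second inequality, by a factor $e-1$ when $\eta_2$ is small, and leaves the rate from the first unchanged. In high dimension, no deterministic method improves on the resulting bound with the same number of calls to $f_1$.

The lower bounds have limits. The examples depend on $N$, and their Euclidean condition numbers are not bounded. They therefore do not describe the eventual rate on one fixed smooth problem. We have not treated randomized methods or fixed dimension. It also remains open whether (5) can be improved when $f_2$ is a prescribed function, such as the negative entropy in the quantum applications of Faust et al. (2023).

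## A PROOFS

### A.1 Proof of Lemma 2

Let $p$ be the function of Lemma 1 for the parameter $\beta'$, and let $\rho'=\rho_\mu(\beta')$. Choose $0<c<\min\{1,\alpha'\beta'/\rho'\}$. Then choose $\Lambda\ge1+|\mu|$ so large that $c\rho'/\beta'+1/\Lambda\le\alpha'$. The function

$$\tilde p(s)=\max\{cp(s),\,1-\Lambda s\}$$

is continuous, positive and strictly decreasing on $[0,1]$. It satisfies $\tilde p(0)=1$, $\tilde p(1)=c\rho'$ and $\int_0^1\tilde p\le\alpha'$. Moreover,

$$(1+\mu s)\tilde p(s)\le1-s+\beta'\theta\int_0^s\tilde p.\tag{25}$$

For the first branch of the maximum, this follows from (10). For the second, it follows from $(1+\mu s)(1-\Lambda s)\le1-s$.

On $[0,1]$ set $q(s)=\alpha'\beta'+(1-\alpha'\beta')(1-s)^\omega$, with $\omega>0$ chosen so that $A_0=\alpha'$. This is possible because $\alpha'\beta'<\alpha'<1$, and it gives $q(1)=\beta'A_0$.

For $1\le m\le N$ and $s\in[0,1]$, set $q(m+s)=q(m)\tilde p(s)$. Then $A_m\le\alpha'q(m)$, and (25) at $s=1$ gives $q(m+1)\le\beta'A_m$. Multiplying (25) by $q(m)$ and using $q(m)\le\beta'A_{m-1}$ proves (21).

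Finally, $q(N)=\alpha'\beta'(c\rho')^{N-1}$. Let $c$ increase to its upper limit. □

### A.2 Proof of Proposition 3

All limits are along sequences $\varepsilon\downarrow0$, and we pass to subsequences freely.

The functions $g_2^\varepsilon$ increase uniformly to $g_2$. For fixed $x$, the continuous coercive functions $\Psi_\varepsilon(x,\cdot)$ increase to $t$ plus the indicator of the constraints defining $G(x)$, so their minima increase to $G(x)$. Hence $g_1^\varepsilon\uparrow g_1$ pointwise. We use two consequences.

**(a)** If $x_\varepsilon\to x$, then $\liminf g_1^\varepsilon(x_\varepsilon)\ge g_1(x)$. Indeed, $g_1^\varepsilon\ge g_1^{\varepsilon_0}$ for $\varepsilon\le\varepsilon_0$, and $g_1^{\varepsilon_0}$ is continuous.

**(b)** If $\|x_\varepsilon\|\to\infty$, then $g_1^\varepsilon(x_\varepsilon)/\|x_\varepsilon\|\to\infty$. To see this, take a sphere about $0$ that strictly encloses $B$. By (a) and compactness, the minimum of $g_1^\varepsilon$ on this sphere tends to infinity, while $g_1^\varepsilon(0)\to1$. Now use convexity along rays.

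**Part (i).** We have $F_\varepsilon\ge g_1^\varepsilon-g_2$, and $g_2$ is Lipschitz. So if $F_\varepsilon(x_\varepsilon)$ is bounded above, then $x_\varepsilon$ is bounded by (b). If also $x_\varepsilon\to x$, then $F_0(x)\le\liminf F_\varepsilon(x_\varepsilon)$ by (a). Moreover $F_\varepsilon\to F_0$ pointwise. Part (i) follows because $F_0\ge0$ vanishes only at $x^*$, $F_0(0)=1$, and $F_0\ge q(N)$ on $V_N$ by (19).

The same argument shows that $F_\varepsilon(x_\varepsilon)\to0$ implies $x_\varepsilon\to x^*$.

**Part (ii).** Suppose that (PL1) or (PL2) fails at points $x_\varepsilon$. Both hold at minimizers, so

$$\Delta_\varepsilon:=F_\varepsilon(x_\varepsilon)-F_\varepsilon(\bar x_\varepsilon)>0.$$

We may assume that $\Delta_\varepsilon\to\Delta\in[0,\infty]$. We show that both inequalities hold at $x_\varepsilon$ along a subsequence, which is a contradiction.

*Case 1: $0<\Delta<\infty$.* We may assume that $x_\varepsilon\to x\in B$, with $F_0(x)\le\Delta$.

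The gradients $\nabla f_2^\varepsilon(x_\varepsilon)$ are bounded. We may assume that they converge to some $y$, which lies in $\partial g_2(x)$. By (6) and Proposition 2(i),

$$\limsup F_\varepsilon^\circ(\nabla f_2^\varepsilon(x_\varepsilon))\le F_0^\circ(y)\le\alpha'\Delta<\alpha\Delta.$$

Thus (PL1) eventually holds.

Next let $y_\varepsilon=\nabla f_1^\varepsilon(x_\varepsilon)$. If $\|y_\varepsilon\|\to\infty$, taking $z=x_\varepsilon+y_\varepsilon/\|y_\varepsilon\|$ in (7) gives $F_\varepsilon^\circ(y_\varepsilon)\to\infty$. Otherwise we may assume that $y_\varepsilon\to y'$. Passing to the limit in the gradient inequality for $f_1^\varepsilon$ gives

$$g_1(z)\ge\Delta+g_2(x)+\langle y',z-x\rangle\qquad\text{for all }z.$$

Taking $z=x$ shows that $F_0(x)=\Delta$, and hence $y'\in\partial g_1(x)$. By (7) and Proposition 2(ii),

$$\liminf F_\varepsilon^\circ(y_\varepsilon)\ge F_0^\circ(y')\ge\Delta/\beta'>\Delta/\beta.$$

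In either situation, (PL2) eventually holds.

*Case 2: $\Delta\in\{0,\infty\}$.* Put $r=x_\varepsilon-\bar x_\varepsilon\ne0$ and $d_i(u)=D_{f_i^\varepsilon}(\bar x_\varepsilon+u\,|\,\bar x_\varepsilon)$. The gradients of $f_1^\varepsilon$ and $f_2^\varepsilon$ agree at $\bar x_\varepsilon$, so $\Delta_\varepsilon=d_1(r)-d_2(r)$. We claim that

$$d_2(\lambda r)=o(d_1(r))\qquad\text{for every fixed }\lambda\ge1.\tag{26}$$

We have $d_1(r)\ge\varepsilon\|r\|^2/2$, so the quadratic part $\varepsilon^2\lambda^2\|r\|^2/2$ of $d_2(\lambda r)$ is negligible. It remains to bound the part coming from $g_2^\varepsilon$.

If $\Delta=0$, then $r\to0$ and $\bar x_\varepsilon\to x^*$. The function $g_2^\varepsilon$ is affine on $\{x\mid x_i\ge\varepsilon\text{ for all }i\}$, and $x^*$ has positive coordinates. So this part is eventually zero.

If $\Delta=\infty$, this part is at most $\lambda\operatorname{diam}(K)\|r\|$, and it suffices to show that $d_1(r)/\|r\|\to\infty$. When $r$ stays bounded, this follows from $d_1(r)\ge\Delta_\varepsilon$. When $\|r\|\to\infty$, it follows from (b), because $f_1^\varepsilon(\bar x_\varepsilon)$ and $\nabla f_1^\varepsilon(\bar x_\varepsilon)=\nabla f_2^\varepsilon(\bar x_\varepsilon)$ are bounded.

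This proves (26). In particular, $\Delta_\varepsilon=(1-o(1))d_1(r)$. Taking $z=\bar x_\varepsilon$ in (6) gives

$$F_\varepsilon^\circ(\nabla f_2^\varepsilon(x_\varepsilon))-\min F_\varepsilon\le\langle\nabla d_2(r),r\rangle-d_2(r)\le d_2(2r)=o(\Delta_\varepsilon).$$

Taking $z=\bar x_\varepsilon+\lambda r$ in (7), and using $\langle\nabla d_1(r),r\rangle\ge d_1(r)$, gives

$$F_\varepsilon^\circ(\nabla f_1^\varepsilon(x_\varepsilon))-\min F_\varepsilon\ge\lambda d_1(r)-d_2(\lambda r)=(\lambda+o(1))\Delta_\varepsilon.$$

With $\lambda>1/\beta$, both PL inequalities eventually hold. □

### A.3 Proof of Proposition 4

For any subspace $V$ containing $z$, there is an $x\in V$ with

$$ax+bP_V\nabla f_i^\varepsilon(x)=z,\tag{27}$$

where $P_V$ is the orthogonal projection. Indeed, minimize the strongly convex function $bf_i^\varepsilon+\frac a2\|\cdot\|^2-\langle z,\cdot\rangle$ over $V$. If $\nabla f_i^\varepsilon(x)\in V$, then $x$ is the unique solution of (8).

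Since $P_{V_m}K\subseteq K$, projection onto $K$ maps $V_m$ into itself. Hence $\nabla g_2^\varepsilon$ and $\nabla f_2^\varepsilon$ preserve every $V_m$. This proves the claim for $f_2^\varepsilon$.

For $f_1^\varepsilon$, let $m\le N-1$. We show that, for small $\varepsilon$, every $x\in V_{m+1}$ satisfies

$$\nabla f_1^\varepsilon(x)\in V_{m+1},\qquad\text{or}\qquad x_m>0\ \text{ and }\ \partial_mf_1^\varepsilon(x)>0.\tag{28}$$

This suffices. For $V=V_{m+1}$ and $z\in V_m$, coordinate $m$ of (27) reads $ax_m+b\,\partial_mf_1^\varepsilon(x)=0$, which excludes the second alternative.

Fix $x\in V_{m+1}$ and let $t$ minimize $\Psi_\varepsilon(x,\cdot)$. Put $t_k=t+\mu\langle\mathbf 1_{k+1},x\rangle$, so that $t_k=t_m$ for $k\ge m$. Define

$$s_k=-h_k'(t_k),\qquad\pi_k=\frac{(h_k(t_k)-x_k)_+}\varepsilon,\qquad\pi_B=\frac1\varepsilon\Big(\frac{\operatorname{dist}(x,B)^2}\varepsilon-C-t\Big)_+.$$

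These numbers are nonnegative. Let $P_B$ be the projection onto $B$. Stationarity in $t$ and differentiation in $x$ give

$$\pi_B+\sum_k\pi_ks_k=1,\qquad\partial_jG_\varepsilon(x)=-\pi_j-\mu\sum_{k\ge j}\pi_ks_k+\frac{2\pi_B}\varepsilon\,(x-P_Bx)_j.\tag{29}$$

Suppose first that $t_m\ge q(m+1)$. Then $\pi_k=0$ for $k>m$, and $(x-P_Bx)_j=0$ for $j>m$. So $\nabla G_\varepsilon(x)\in V_{m+1}$, and the first alternative in (28) holds.

Now suppose that $t_m<q(m+1)$. Then $s_m=1$, so $\sigma:=\sum_{k\ge m}\pi_ks_k$ satisfies $\pi_m\le\sigma\le1$. Let $\delta_0=\min_k(A_k-q(k+1))>0$. From $\pi_m\le1$ we get, for $\varepsilon<\delta_0$,

$$x_m\ge h_m(t_m)-\varepsilon\ge\delta_0-\varepsilon>0.$$

Consequently $(x-P_Bx)_m\ge0$, and (29) gives

$$\partial_mG_\varepsilon(x)\ge-\pi_m-\mu\sigma\ge-\theta\sigma\ge-\theta.\tag{30}$$

From $\pi_B\le1$ and $t<1-\mu T_0(x)$ we also get

$$\operatorname{dist}(x,B)^2/\varepsilon\le2C+2+|\mu|\sqrt{N+1}\,\operatorname{dist}(x,B).$$

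Hence $\operatorname{dist}(x,B)\le C'\sqrt\varepsilon$, with $C'$ independent of $x$ and $\varepsilon$.

The point $y=\nabla g_2^\varepsilon(x)$ maximizes the linear function $\langle x-\varepsilon y,\cdot\rangle$ over $K$. For every $j\le m$,

$$\langle x-\varepsilon y,\ \mathbf 1_{m+1}-\mathbf 1_j\rangle\ge\delta_0-\varepsilon-(N+1)(C'\sqrt\varepsilon+\varepsilon),$$

which is positive for small $\varepsilon$, uniformly in $x$. So $y$ is a convex combination of the vertices $\mathbf 1_j$ with $j>m$, and therefore $y_m=1$. Together with (30), this gives

$$\partial_mf_1^\varepsilon(x)\ge-\theta+\theta+\varepsilon x_m>0.$$

This is the second alternative in (28). □
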